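# Uniform Asymptotics of MAP and ML Detection: A Sharp Threshold for the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed constellation and input distribution on the additive white Gaussian noise channel, the union bound is known to be asymptotically exact at high signal-to-noise ratio. We determine how far this remains true when the size, dimension, geometry, labeling and input distribution all vary. Let $M$ be the number of points, let $\rho$ be the minimum distance divided by the noise standard deviation, and suppose that $\rho\to\infty$ and $(\log M)/\rho^2\to r$. If $r<1/16$, the ratio of the error probability to the union bound tends to one uniformly. This holds for symbol and bit errors, and for maximum a posteriori (MAP) and maximum likelihood (ML) detection. If $r>1/16$ and the dimension is unrestricted, the ratio can tend to zero. For $r<1/16$ and $M\ge3$, we also find the worst-case relative error over all dimensions, constellations and input distributions. With ML detection it is exponentially small, and we give its exact exponent. With MAP detection it is $(\sqrt{2/\pi}+o(1))(\log\rho)/\rho$ for symbol errors, and we give its exact order for bit errors.

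## I. Introduction

The symbol error probability (SEP) and bit error probability (BEP) of a constellation on the additive white Gaussian noise (AWGN) channel can rarely be computed exactly. They are usually replaced by the union bound. Alvarado, Agrell and Brännström [1, Th. 3] justified this at high signal-to-noise ratio (SNR). For every fixed constellation, labeling and input distribution, they proved that the SEP and BEP of the MAP and ML detectors are asymptotic to the dominant term of the union bound. They left higher-order terms open.

That theorem does not say how high the SNR must be. It also does not cover a sequence of codes of growing size, or a shaping distribution that is adapted to the SNR. These cases require a statement that is uniform in the constellation and in the input distribution.

Lower bounds that approach the union bound have a long history; see [2], [3], and [4] for nonuniform signaling. For long codes, tightness on the exponential scale was proved by Gallager for random ensembles below the critical rate [5]. It was studied for individual codes through their distance distributions in [6]–[8]. More recently, Zlatanov [9, Th. 1] obtained an approximation that is uniform over SNR-dependent spherical codes close to an optimal packing. That result concerns equally likely messages, with fixed size and dimension.

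In this paper, we show that the union bound is asymptotically exact, simultaneously for all constellations, labelings and input distributions, when $d/\sigma\to\infty$ and
$$
d^2/\sigma^2\ge(16+\epsilon)\log M
$$
for a fixed $\epsilon>0$. Here $d$ is the minimum distance and $\sigma^2$ is the noise variance. With no restriction on the dimension, the constant 16 cannot be lowered. We also determine the worst-case rate of convergence, which is exponential for ML detection but only of order $(\sigma/d)\log(d/\sigma)$ for the SEP with MAP detection. To our knowledge, neither the universal threshold nor these worst-case rates have been established before.

Section II gives the model, and Section III gives finite-SNR bounds. Section IV contains the main theorem, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. System Model

The channel is $Y=X+Z$, where $Z\sim\mathcal N(0,\sigma^2I_N)$. The input equals $x_i\in\mathbb R^N$ with probability $p_i>0$, for $i=1,\dots,M$. The points are distinct, $\delta_{ij}=|x_i-x_j|$, and $d=\min_{i\ne j}\delta_{ij}$.

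For the BEP, $M=2^m$ and the points carry distinct $m$-bit labels with Hamming distances $\gamma_{ij}$. As in [1], the receiver makes a MAP or ML symbol decision and outputs the label of that symbol.

Logarithms are natural and $x^+=\max(x,0)$. We write $\phi$ for the standard Gaussian density in any dimension and $Q$ for the Gaussian tail function.

### B. Error Probability

Let $T_{ij}$ be the probability of deciding $x_j$ when $x_i$ is sent. Put $h_{ij}=1$ for the SEP and $h_{ij}=\gamma_{ij}/m$ for the BEP. The error probability and its union bound are
$$
P=\sum_{i\ne j}p_ih_{ij}T_{ij},\qquad U=\sum_{i\ne j}p_ih_{ij}Q(\Delta_{ij}/\sigma),
$$
where
$$
\Delta_{ij}=\begin{cases}\dfrac{\delta_{ij}}2+\dfrac{\sigma^2}{\delta_{ij}}\log\dfrac{p_i}{p_j}&\text{for MAP},\\[2mm] \dfrac{\delta_{ij}}2&\text{for ML}.\end{cases}
$$
We study the relative error
$$
\varepsilon=1-P/U.
$$
Subscripts s and b indicate SEP and BEP, and superscripts indicate the detector. Since $T_{ij}\le Q(\Delta_{ij}/\sigma)$ and $1\le\gamma_{ij}\le m$, either detector satisfies
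$$
\varepsilon_{\rm s}/m\le\varepsilon_{\rm b}\le m\varepsilon_{\rm s},\qquad 1-\varepsilon_{\rm b}\le m(1-\varepsilon_{\rm s}).\tag{1}
$$

Let $\Gamma^{\rm ml}(M,\rho)$ and $\Gamma^{\rm map}(M,\rho)$ be the suprema of $\varepsilon$ over all dimensions, all $M$-point constellations with $d/\sigma\ge\rho$, all input distributions and, for the BEP, all labelings. Let $\Gamma^{\rm eq}(M,\rho)$ be the supremum restricted to equally likely symbols, for which the two detectors coincide.

## III. Error Probability Bounds

The union bound overcounts where pairwise error events overlap. We bound the total overlap with an information inequality. For $\kappa\in\{1,2\}$ and $V,R\ge0$, define
$$
\Psi_\kappa(V,R)=\begin{cases}V/2-R,&R\le\dfrac{\kappa V}{2(\kappa+1)},\\[2mm] \dfrac12\Big[\big(\sqrt{(\kappa+1)V}-\sqrt{2\kappa R}\,\big)^+\Big]^2,&\text{otherwise}.\end{cases}
$$
This function is continuous and homogeneous of degree one.

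**Lemma 1.** Let $J$ and $S$ take finitely many values, let $Y\in\mathbb R^N$, and let $J-S-Y$ be a Markov chain. Assign a point $c_j\in\mathbb R^N$ to each value of $J$. Suppose that
$$
H(J)\le\kappa R,\qquad H(S|J)\le R,\qquad \mathbb E\big|c_J-\mathbb E[c_J|S]\big|^2\ge V.
$$
Then
$$
K:=\sum_j\Pr\{J=j\}\,D\big(P_{Y|J=j}\,\|\,\mathcal N(c_j,I)\big)\ge\Psi_\kappa(V,R).
$$

*Proof:* See Appendix A.

Call a function $g$ of positive mass *peaked at* $c$ if $g(y)=\phi(y-c)\psi(\langle y-c,e\rangle)$, where $e$ is a unit vector and $\psi\ge0$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. The *variance* of a finite list of points is their mean squared distance from their centroid.

**Lemma 2.** Let $(g_j)$ be a family of at most $M^\kappa$ functions, with $g_j$ peaked at $c_j$. Let $\mathcal S$ be a collection of sets of $\kappa+1$ indices. Suppose that each index lies in at most $M$ of these sets, and that $(c_j)_{j\in s}$ has variance at least $V$ for every $s\in\mathcal S$. If measurable functions $w_s\ge0$ satisfy $\sum_{s\ni j}w_s\le g_j$ for all $j$, then for every $\rho>1$,
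$$
(\kappa+1)\sum_{s\in\mathcal S}\int w_s\le5\rho\,e^{-\Psi_\kappa((1-\rho^{-2})V,\ \log M)}\sum_j\int g_j.
$$

*Proof:* See Appendix B.

Applied to the pairwise error events, Lemma 2 gives explicit lower bounds on $P=(1-\varepsilon)U$ that do not involve the dimension.

**Lemma 3.** Let $d/\sigma\ge\rho>1$ and $\ell=\max_{i,j}\log(p_i/p_j)$. Then
$$
\varepsilon_{\rm s}^{\rm ml}\le5\rho\exp\Big\{-\Psi_1\Big(\frac{\rho^2-1}{16},\ \log M\Big)\Big\},\tag{2}
$$
$$
\varepsilon_{\rm s}^{\rm map}\le5\rho\exp\Big\{-\Psi_2\Big((1-\rho^{-2})\Big[\Big(\frac{\rho}{\sqrt{12}}-\frac\ell\rho\Big)^+\Big]^2,\ \log M\Big)\Big\}.\tag{3}
$$
The same bounds, multiplied by $m$, hold for the BEP.

*Proof:* See Appendix C.

The bound (3) becomes trivial for very unbalanced input distributions. A separate geometric argument handles these in the main theorem.

## IV. Uniform Asymptotics of the SEP and BEP

### A. Main Results

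**Theorem 4.** Let $\rho\to\infty$, and let $M=M(\rho)\ge3$ satisfy $(\log M)/\rho^2\to r<\infty$. In statements about the BEP, let $M=2^m$.

(a) If $r<1/16$, then for both SEP and BEP,
$$
-\frac{\log\Gamma^{\rm ml}(M,\rho)}{\rho^2}\to\begin{cases}\frac1{32}-r,&0\le r\le\frac1{64},\\[1mm] \big(\frac14-\sqrt r\big)^2,&\frac1{64}\le r<\frac1{16}.\end{cases}
$$

(b) If $r<1/16$, then for both SEP and BEP,
$$
-\frac{\log\Gamma^{\rm eq}(M,\rho)}{\rho^2}\to\begin{cases}\frac1{24}-r,&0\le r\le\frac1{36},\\[1mm] 2\big(\frac14-\sqrt r\big)^2,&\frac1{36}\le r<\frac1{16}.\end{cases}
$$

(c) If $r<1/16$, then
$$
\Gamma_{\rm s}^{\rm map}(M,\rho)=\Big(\sqrt{\tfrac2\pi}+o(1)\Big)\frac{\log\rho}{\rho},\qquad
\Gamma_{\rm b}^{\rm map}(M,\rho)=\Theta\Big(\frac{\sqrt{\log m}\,\log\rho}{\rho}\Big).
$$

(d) If $r>1/16$, then $\Gamma^{\rm ml}$, $\Gamma^{\rm eq}$ and $\Gamma^{\rm map}$ all tend to one, for both SEP and BEP.

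*Proof:* See Appendices D and E.

For a fixed constellation, the bounds of Section III recover [1, Th. 3] and supply the next term.

**Corollary 5.** Fix the constellation, labeling and input distribution, and let $\rho=d/\sigma\to\infty$. For both SEP and BEP, $\varepsilon^{\rm map}=O(\rho e^{-\rho^2/24})$ and $\varepsilon^{\rm ml}=O(\rho e^{-\rho^2/32})$. In particular, for some $c>0$,
$$
\frac{P^{\rm map}}{Q(\rho/2)}=\sum_{i,j:\,\delta_{ij}=d}h_{ij}\sqrt{p_ip_j}\Big(1-\frac{\log^2(p_i/p_j)}{2\rho^2}\Big)+O(\rho^{-4}),
$$
$$
\frac{P^{\rm ml}}{Q(\rho/2)}=\sum_{i,j:\,\delta_{ij}=d}h_{ij}p_i+O(e^{-c\rho^2}).
$$

*Proof:* See Appendix F.

### B. Discussion

Theorem 4 extends the conclusion $P/U\to1$ of [1] from one fixed constellation to all constellations with $r<1/16$ and all input distributions. The full union bound must be kept in a uniform statement, because pairs at distance $d+o(\sigma^2/d)$ contribute as much as pairs at distance $d$. In the same range, the comparison of the two detectors becomes $P^{\rm map}/P^{\rm ml}=(1+o(1))\,U^{\rm map}/U^{\rm ml}$.

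The value $r=1/16$ is the critical rate of orthogonal signals, and part (d) is the classical calculation for those signals [10]. The new content is that no geometry, labeling or input distribution makes the union bound fail earlier.

The linear pieces in (a) and (b) are what one expects from summing intersections of two error events, as in Gallager's list-of-two argument [5]. Such sums do not reach the threshold. On the two ML examples of Appendix E, the Bonferroni bound and the unweighted de Caen bound used in [3] cease to match $U$ at $r=1/24$ and $r=1/32$, respectively. Lemma 1 covers the remaining range. Its proof uses Föllmer's entropy formula [11], in the way Lehec [12] uses it to prove Gaussian inequalities.

The worst cases have some limitations. The examples for (a), (b) and (d) have dimension of order $M$, so we do not claim that the threshold is optimal under a constraint on $N$. The examples for (c) have exponentially unbalanced probabilities. This is unavoidable: by (3), the upper bound in (b) holds for MAP detection whenever $\ell=o(\rho^2)$.

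### C. Examples

**Example 1.** Consider binary codes of length $N\to\infty$ whose rate tends to a positive limit and whose relative Hamming distance tends to $\delta>0$. Use antipodal signaling at a fixed $E_{\rm b}/N_0$, where $E_{\rm b}$ is the codeword energy divided by $\log_2M$ and $\sigma^2=N_0/2$. Then $r=(\log2)/(8\delta E_{\rm b}/N_0)$. Hence $P/U\to1$ whenever
$$
E_{\rm b}/N_0>(2\log2)/\delta.
$$
This holds for both detectors and for any message probabilities, and the codes need not be linear.

**Example 2.** Take the points $-d,0,d$. For fixed probabilities, $\varepsilon^{\rm map}$ is exponentially small by Corollary 5. Now lower the probability of the middle point with the SNR, so that its MAP region has just disappeared. The three pairwise boundaries are then close to the origin. Appendix E shows that a suitable choice gives $\varepsilon_{\rm s}^{\rm map}\sim\sqrt{2/\pi}\,(\log\rho)/\rho$. By Theorem 4(c), no constellation with $r<1/16$ is asymptotically worse than these three points.

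## V. Conclusions

As $d/\sigma\to\infty$, the union bound is uniformly exact for the SEP and BEP of both detectors if $\sigma^2(\log M)/d^2$ has a limit below $1/16$. With unrestricted dimension, this fails for every larger limit. Below the threshold, the worst-case relative error is exponentially small for ML detection and only polynomially small for MAP detection. The behavior at $r=1/16$ and the leading constant of $\Gamma_{\rm b}^{\rm map}$ remain open.

## Appendix A: Proof of Lemma 1

Assume $K<\infty$. Since $J$ and $S$ take finitely many values, all relative entropies below are then finite.

Let $Y_t=tY+B_t$ for $0\le t\le1$, where $B$ is a standard Brownian bridge independent of $(J,S,Y)$. Let $\mathcal F_t$ be the natural filtration of this path. For a finite-valued function $W$ of $(J,S)$, the drift of the path given $W$ is
$$
u_t^W=\mathbb E\Big[\frac{Y-Y_t}{1-t}\,\Big|\,W,\mathcal F_t\Big].
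$$
Write $u^0$ when $W$ is constant, and put $\|u\|^2=\mathbb E\int_0^1|u_t|^2dt$.

Föllmer's formula [11], [12, Th. 2 and Lemma 10] states that $\|u^0\|^2=2D(P_Y\|\mathcal N(0,I))$. Applying it conditionally on $W$, after a translation by any vector $c(W)$, gives
$$
\|u^W-c(W)\|^2=2\,\mathbb E\,D\big(P_{Y|W}\,\|\,\mathcal N(c(W),I)\big).\tag{4}
$$

The Markov property gives $u^{(J,S)}=u^S$. Hence $u_t^J=\mathbb E[u_t^S|J,\mathcal F_t]$ and $u_t^0=\mathbb E[u_t^J|\mathcal F_t]$. Set
$$
a=u^S-u^0,\qquad b=u^J-u^0,\qquad v=c_J-u^0.
$$
By (4) and Pythagoras' theorem,
$$
\|b\|^2=2I(J;Y)\le2\kappa R,\qquad\|a-b\|^2=2I(S;Y|J)\le2R,\qquad\|v-b\|^2=2K.
$$
Moreover, $a-b$ is orthogonal to both $b$ and $v$, since $b_t$ and $v_t$ are determined by $(J,\mathcal F_t)$.

Let $0\le\lambda\le1$. The process $u^0+\lambda a$ depends only on $S$ and the path, and $J$ is independent of the path given $S$. Therefore
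$$
V\le\|v-\lambda a\|^2=\|v-\lambda b\|^2+\lambda^2\|a-b\|^2\le\big(\sqrt{2K}+(1-\lambda)\sqrt{2\kappa R}\big)^2+2\lambda^2R.
$$

The choice $\lambda=1$ gives $K\ge V/2-R$. If $R>\kappa V/(2(\kappa+1))$, take $\lambda^2=\kappa V/(2(\kappa+1)R)$. Then $V-2\lambda^2R=V/(\kappa+1)$ and $\lambda\sqrt{2\kappa R}=\kappa\sqrt{V/(\kappa+1)}$, so
$$
\sqrt{2K}\ge\sqrt{(\kappa+1)V}-\sqrt{2\kappa R}.\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 2

Put $\theta=\sqrt{1-\rho^{-2}}$. Suppose first that $Y$ has density proportional to a function peaked at $c$, and let $Z$ be an independent standard Gaussian vector. We claim that $Y'=\theta Y+Z/\rho$ has density at most $5\rho\,\phi(y-\theta c)$.

By reversibility of this Gaussian transition, the density of $Y'$ is
$$
\phi(y-\theta c)\,\frac{\mathbb E\,\psi(a+Z_1/\rho)}{\mathbb E\,\psi(Z_1)},\qquad a=\theta\langle y-\theta c,e\rangle.
$$
Every nonempty superlevel set of $\psi$ is an interval $I$ containing zero. For such an interval,
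$$
\Pr\{a+Z_1/\rho\in I\}\le\rho\min(1,|I|/2),\qquad\Pr\{Z_1\in I\}\ge\phi(1)\min(1,|I|/2).
$$
Since $\phi(1)>1/5$, integrating over the levels proves the claim.

Now let $G=\sum_j\int g_j$ and $W=\sum_s\int w_s$, and assume $W>0$. Give $(S,Y)$ the joint density $w_s(y)/W$, choose $J$ uniformly from $S$, and form $Y'$ as above.

The joint density of $(J,Y)$ is at most $g_j(y)/((\kappa+1)W)$. By the claim, the joint density of $(J,Y')$ is at most
$$
\frac{5\rho G}{(\kappa+1)W}\cdot\frac{\int g_j}{G}\,\phi(y-\theta c_j).
$$
The second factor is a probability density in $(j,y)$. The chain rule for relative entropy therefore gives
$$
\mathbb E\,D\big(P_{Y'|J}\,\|\,\mathcal N(\theta c_J,I)\big)\le\log\frac{5\rho G}{(\kappa+1)W}.
$$
By Lemma 1 with $R=\log M$, the left side is at least $\Psi_\kappa(\theta^2V,\log M)$. $\blacksquare$

## Appendix C: Proof of Lemma 3

In Appendices C–E we scale so that $\sigma=1$. Thus $\delta_{ij}\ge\rho$ for all $i\ne j$.

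*ML detection.* Fix the transmitted index $i$. For $j\ne i$, let $H_j=\{y:|y-x_j|\le|y-x_i|\}$, and let $\nu(y)$ be the number of these half-spaces containing $y$.

The function $g_j(y)=\phi(y-x_i)1_{H_j}(y)$ is peaked at $(x_i+x_j)/2$, with $\psi(s)$ proportional to $e^{-\delta_{ij}s/2}1\{s\ge0\}$. Any two of these midpoints are at least $\rho/2$ apart, so they have variance at least $\rho^2/16$.

Apply Lemma 2 with $\kappa=1$ to all pairs $\{j,k\}$. Take $w_{jk}=\phi(y-x_i)/(\nu-1)$ on $H_j\cap H_k$, and zero elsewhere. Then $\sum_kw_{jk}\le g_j$, and
$$
2\sum_{\{j,k\}}w_{jk}=\phi(y-x_i)\,\nu\,1\{\nu\ge2\}\ge\phi(y-x_i)(\nu-1)^+.
$$
The integral of the right side is the conditional union bound minus the conditional SEP. Averaging over $i$ proves (2).

*MAP detection.* Put $f_i(y)=p_i\phi(y-x_i)$, and give $\mathbb R^N\times(0,\infty)$ Lebesgue measure. Call $i$ *active* at $(y,t)$ if $t<f_i(y)$. Let $A_i$ be the set on which $i$ is active, and let $n(y,t)$ be the number of active indices. Then
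$$
U=\sum_{i<j}h_{ij}u_{ij},\qquad u_{ij}=\int\min(f_i,f_j)=|A_i\cap A_j|.
$$

Thus $U$ integrates the weights of all active pairs. The error probability $P$ integrates the weights of the active pairs that contain the MAP decision, which is almost everywhere unique. Hence
$$
U-P=\iint\sum_{\substack{\text{active pairs }\{i,j\}\text{ not}\\ \text{containing the MAP decision}}}h_{ij}\;dy\,dt.\tag{5}
$$

Let $e_{ij}=(x_j-x_i)/\delta_{ij}$, and define the *center* of the pair by
$$
c_{ij}=x_i+\bar\Delta_{ij}e_{ij},\qquad\bar\Delta_{ij}=\min(\Delta_{ij}^+,\delta_{ij}).
$$
It lies on the segment $[x_i,x_j]$. Also $c_{ij}=c_{ji}$, because $\Delta_{ij}+\Delta_{ji}=\delta_{ij}$.

With $s=\langle y-x_i,e_{ij}\rangle$, the logarithm of $\min(f_i,f_j)/\phi(y-c_{ij})$ equals, up to a constant,
$$
-\bar\Delta_{ij}s+\min\{0,\delta_{ij}(s-\Delta_{ij})\}.
$$
This is concave and has a maximum at $s=\bar\Delta_{ij}$. So $\min(f_i,f_j)$ is peaked at $c_{ij}$.

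The three side midpoints of any triple of constellation points have variance at least $\rho^2/12$. Each center is within $\ell/\rho$ of the corresponding midpoint. The three centers therefore have variance at least $[(\rho/\sqrt{12}-\ell/\rho)^+]^2$.

Apply Lemma 2 with $\kappa=2$. The indices are the unordered pairs, the sets in $\mathcal S$ are the three sides of each triple, and
$$
w_{ijk}(y)=\int_0^{\min(f_i,f_j,f_k)(y)}\frac{dt}{n(y,t)-2}.\tag{6}
$$
We have $\sum_kw_{ijk}\le\min(f_i,f_j)$. By (5),
$$
3\sum_{\{i,j,k\}}\int w_{ijk}=\iint_{n\ge3}\binom n2\ge U_{\rm s}-P_{\rm s}.
$$
This proves (3). The BEP bounds follow from (1). $\blacksquare$

## Appendix D: Proof of Theorem 4, Upper Bounds

The upper bounds on $\Gamma^{\rm ml}$ and $\Gamma^{\rm eq}$ follow from Lemma 3, the homogeneity and continuity of $\Psi_\kappa$, and $m=O(\rho^2)$.

For (c), we keep the MAP notation of Appendix C. Throughout, $r<1/16$ and $\rho$ is large. The positive constants $c,C$ depend at most on $r$, and all estimates are uniform in the constellation and its probabilities. The plan is to reduce (5) to a sum over nearly collinear triples.

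We use two standard facts.

- *Slepian's inequality* [13]. For a standard Gaussian $z$ and unit vectors $e,e'$, the probability $\Pr\{\langle z,e\rangle>a,\ \langle z,e'\rangle>b\}$ is at least $Q(a)Q(b)$ if $\langle e,e'\rangle\ge0$. It is at most $Q(a)Q(b)$ if $\langle e,e'\rangle\le0$.
- *Gaussian isoperimetry* [14]. If a set has standard Gaussian measure at least $Q(a)$, its closed $s$-neighborhood has measure at least $Q(a-s)$.

### Step 1: Wide and narrow triples

Call a triple *wide* if two of its three centers are at least $\rho/2$ apart, and *narrow* otherwise.

A triangle with no obtuse angle is wide. To see this, let its sides be $l_1\le l_2\le l_3$, let its area be $F$, and put $v=l_1^2+l_2^2-l_3^2\in[0,l_1^2]$. Then
$$
16F^2-l_1^2(l_1^2+l_2^2+l_3^2)=2l_1^2(l_2^2-l_1^2)+v(l_1^2-v)\ge0.
$$
Let $o$ be the centroid of the centers. The distances from $o$ to the three side lines, weighted by the side lengths, sum to $2F$. By Cauchy–Schwarz, the squared distances from $o$ to the centers sum to at least $4F^2/(l_1^2+l_2^2+l_3^2)\ge\rho^2/4$. The three squared distances between the centers thus sum to at least $3\rho^2/4$, as required.

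A narrow triple $\{i,j,k\}$ therefore has an obtuse or straight angle, say at $x_j$. Call $j$ its *apex* and $\{i,k\}$ its *base*. Because of this angle,
$$
|c_{ij}-x_j|^2+|c_{jk}-x_j|^2\le|c_{ij}-c_{jk}|^2<\rho^2/4.
$$
In particular,
$$
(\Delta_{ji}^+)^2+(\Delta_{jk}^+)^2<\rho^2/4.\tag{7}
$$

Put $s=|c_{ij}-c_{jk}|/2<\rho/4$. The midpoint of $c_{ij}$ and $c_{jk}$ is within $s$ of $x_j$. By the parallelogram law, it is within $\sqrt{\rho^2/4-s^2}$ of $c_{ik}$. Hence $|x_j-c_{ik}|\le(1+\sqrt3)\rho/4$.

If $L$ points at mutual distance at least $\rho$ lie in a ball of radius $a$, summing their squared distances gives Rankin's bound $(L-1)/L\le2a^2/\rho^2$. Here $2a^2/\rho^2=(2+\sqrt3)/4<14/15$. Therefore
$$
\text{each pair is the base of at most 14 narrow triples.}\tag{8}
$$

Let $\Omega$ be the set of $(y,t)$ at which some wide triple is active, and let $n_{\rm w}$ be the number of active wide triples. If $n\ge86$, then (8) shows that at least half of the active triples are wide. Thus $\{n\ge86\}\subset\Omega$, and $n_{\rm w}/(n-2)\ge cn^2$ everywhere on $\Omega$.

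For each $i$, apply Lemma 2 with $\kappa=1$ to the functions $g_j=\min(f_i,f_j)$, $j\ne i$. Use the pairs $\{j,k\}$ with $|c_{ij}-c_{ik}|\ge\rho/2$, the value $V=\rho^2/16$, and the weights (6). Summing over $i$ gives
$$
\iint_\Omega n^2\le C\iint_\Omega\frac{n_{\rm w}}{n-2}\le C\rho\,e^{-\Psi_1((\rho^2-1)/16,\ \log M)}U_{\rm s}\le e^{-c\rho^2}U_{\rm s}.\tag{9}
$$

### Step 2: Estimates at a fixed apex

Fix $j$, and let $\Pr$ and $\mathbb E$ refer to Lebesgue measure on $A_j$ divided by $p_j$. Under this law, $z=y-x_j$ is standard Gaussian, and $\xi=\log(f_j(y)/t)$ is an independent exponential variable of mean one. Write
$$
e_k=e_{jk},\qquad\tau_k=\Delta_{jk},\qquad q_k=Q(\tau_k),\qquad X_k=\log\frac{f_k}{f_j}=\delta_{jk}(\langle z,e_k\rangle-\tau_k).
$$
Then $k$ is active exactly when $X_k>-\xi$.

Let $\mathcal K_j=\{k\ne j:\tau_k<\rho/2\}$ and $a_j=\sum_{k\in\mathcal K_j}q_k$. By (7), the base of a narrow triple with apex $j$ lies in $\mathcal K_j$. Since $\Delta_{jk}+\Delta_{kj}\ge\rho$, we cannot have both $k\in\mathcal K_j$ and $j\in\mathcal K_k$. Hence
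$$
\sum_j\sum_{k\in\mathcal K_j}h_{jk}u_{jk}\le U.\tag{10}
$$

The bound $\phi(s)/Q(s)\le s^++1$ gives $Q(\tau-x)\le Q(\tau)e^{(\tau^++1)x}$ for $x\ge0$. Take $x=\xi/\rho$ and average over $\xi$. For $k\in\mathcal K_j$, this yields
$$
p_jq_k\le u_{jk}\le Cp_jq_k.\tag{11}
$$

For a narrow triple with apex $j$, we have $\langle e_i,e_k\rangle<0$, and (7) gives $\tau_i^++\tau_k^+<\rho/\sqrt2$. Slepian's inequality, applied conditionally on $\xi$, then yields
$$
|A_i\cap A_j\cap A_k|\le p_jq_iq_k\,\mathbb E\,e^{(1/\sqrt2+2/\rho)\xi}\le Cp_jq_iq_k.\tag{12}
$$

We also need a lower bound on $u_{ik}=p_j\mathbb E\,e^{\min(X_i,X_k)}$ for distinct $i,k\ne j$. Suppose that $\alpha,L,T>0$ satisfy
$$
|e_i+e_k|\ge2\alpha,\qquad\delta_{ji},\delta_{jk}\ge L,\qquad\tau_i,\tau_k\le T,\qquad\alpha^2L\ge T+1.
$$
Restrict the component of $z$ along $e_i+e_k$ to $[\alpha L,\alpha L+1]$. If $e_i\ne e_k$, also restrict its component along $e_i-e_k$ to $[-1,1]$. This event has probability at least $ce^{-\alpha^2L^2/2-L}$, and on it $X_i,X_k\ge L(\alpha^2L-T-1)$. Thus
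$$
u_{ik}\ge c\,p_j\exp\{\alpha^2L^2/2-L(T+2)\}.\tag{13}
$$

### Step 3: Exceptional apexes

Put $\eta=\rho^{-4}$. Call $k\in\mathcal K_j$ *large* if $q_k\ge\eta$, and *small* otherwise. A large index has $\tau_k\le\sqrt{8\log\rho}$.

Call $j$ *exceptional* if one of the following holds, and assign it to the first case that applies.

1. Three indices $k\in\mathcal K_j$ have $\delta_{jk}\ge8\rho$.
2. $\sum_{k\in\mathcal K_j}\min(q_k,\eta)\ge1000\eta$.
3. Two distinct large indices $i,k$ have $\langle e_i,e_k\rangle\ge0$.

We claim that
$$
\sum_{j\text{ exceptional}}p_ja_j\le e^{-c\rho^2}U_{\rm s}.\tag{14}
$$

*Case 1.* Two of the three directions satisfy $|e_i+e_k|\ge1$. Apply (13) with $\alpha=1/2$, $L=8\rho$ and $T=\rho/2$. It gives $p_j\le e^{-3\rho^2}U_{\rm s}$. These indices contribute at most $M^2e^{-3\rho^2}U_{\rm s}$ to (14), and $M\le e^{\rho^2/16}$.

In the other two cases we prove
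$$
a_j\le e^{o(\rho^2)}\,\mathbb E[n1_\Omega].\tag{15}
$$
This suffices by (9), because $\sum_j\iint_{A_j\cap\Omega}n=\iint_\Omega n^2$.

*Case 2.* Remove the at most two indices with $\delta_{jk}\ge8\rho$. Greedily divide the rest into $g$ groups, each with $\sum\min(q_k,\eta)\in[\eta,2\eta)$, and a remainder for which this sum is below $\eta$. Then $g\ge498$. Each group has at most one large index, so $a_j\le2g$.

For a group, let $\nu$ count its indices with $X_k>0$. These indices are active, and $\mathbb E\nu\ge\eta$. If $\Pr\{\nu\ge1\}<\eta/200$, then
$$
\mathbb E[\nu1_\Omega]\ge\mathbb E[\nu1\{\nu\ge86\}]\ge\eta-85\eta/200\ge\eta/2.
$$
If at least half of the groups are of this kind, then $\mathbb E[n1_\Omega]\ge g\eta/4$, which gives (15).

Otherwise, at least $g/2$ groups have $\Pr\{\nu\ge1\}\ge\eta/200$. Put $s=4\sqrt{\log\rho}$. For each such group, isoperimetry shows that $z$ is within distance $s$ of $\{\nu\ge1\}$ with probability at least $0.9$. By Markov's inequality, with probability at least $1/2$ this happens for at least $0.4g\ge86$ groups simultaneously.

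If also $\xi>8\rho s$, each of these groups contains an active index. Hence $\mathbb E[n1_\Omega]\ge0.2g\,e^{-8\rho s}$, which again gives (15).

*Case 3.* Here $a_j\le1001$, since Case 2 does not apply. The triple $\{i,j,k\}$ is wide. Indeed, its angle at $x_j$ is not obtuse, and neither $i$ nor $k$ can be the apex of a narrow triple containing $j$, because $j\notin\mathcal K_i\cup\mathcal K_k$. By Slepian's inequality, $\Pr(\Omega)\ge q_iq_k\ge\eta^2$. This gives (15), and (14) is proved.

### Step 4: Reduction to nearly collinear triples

For an active triple, let $h_*$ be the weight $h$ of the two members with the smallest values of $f$. Every pair counted in (5) is this lowest pair in the triple it forms with the MAP decision. Therefore
$$
U-P\le\iint_\Omega n^2+\sum_{\{i,j,k\}\text{ narrow}}\ \iint_{(A_i\cap A_j\cap A_k)\setminus\Omega}h_*.\tag{16}
$$
The first term is bounded by (9). From the sum we successively remove four classes of triples, using $h_*\le1$. The apex is always $j$.

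1. *The apex is exceptional.* Outside $\Omega$ we have $n\le85$, so the contribution of $j$ is at most $85\sum_{k\in\mathcal K_j}u_{jk}$. By (11) and (14), the total is at most $Ce^{-c\rho^2}U_{\rm s}$.

2. *A base index is small.* At a nonexceptional apex, the small $q_k$ sum to less than $1000\eta$. By (10)–(12), the total is at most $C\eta\sum_jp_ja_j\le C\rho^{-4}U_{\rm s}$.

3. *$|e_i+e_k|\ge2\rho^{-1/4}$.* Both base indices are now large. Apply (13) with $\alpha=\rho^{-1/4}$, $L=\rho$ and $T=\sqrt{8\log\rho}$. It gives $p_j\le\rho^{-4}u_{ik}$. By (8), the total is at most $14\rho^{-4}U_{\rm s}$.

4. *$\tau_i+\tau_k\ge\rho^{-1/8}$.* If both base indices are active, then $\langle z,e_i+e_k\rangle+2\xi/\rho>\rho^{-1/8}$. Since now $|e_i+e_k|<2\rho^{-1/4}$, this has probability at most $Q(\rho^{1/8}/4)+e^{-\rho^{7/8}/4}\le\rho^{-8}$. The triple thus contributes at most $\rho^{-8}p_j\le\rho^{-4}u_{ij}$. There are fewer than 1000 large indices at $j$, so the total is at most $C\rho^{-4}U_{\rm s}$ by (10).

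The removed terms total $O(\rho^{-4})U_{\rm s}$. Since $U_{\rm s}\le mU_{\rm b}$ and $m\le\rho^2$, they are $O(\rho^{-2})U$ for both SEP and BEP.

Call the remaining triples *critical*. Each has $\tau_i+\tau_k<\rho^{-1/8}$, so $q_i+q_k\ge1-\rho^{-1/8}$ and
$$
p_j\le\frac{u_{ij}+u_{jk}}{1-\rho^{-1/8}}.\tag{17}
$$

Two critical triples with the same apex have disjoint bases. Otherwise two large indices would have directions within $4\rho^{-1/4}$ of each other, and the apex would be exceptional. By (8) and (10),
$$
\sum_{\rm critical}(h_{ij}u_{ij}+h_{jk}u_{jk})\le U,\qquad\sum_{\rm critical}u_{ik}\le14U_{\rm s}.\tag{18}
$$

### Step 5: The critical triples

Fix $\Lambda>0$ and a critical triple. By Markov's inequality, the part of $A_j$ on which $\min(X_i,X_k)>\Lambda$ has measure at most $e^{-\Lambda}u_{ik}$. On the rest of $A_i\cap A_j\cap A_k$,
$$
h_*\le h_{ij}1\{X_i\le\Lambda\}+h_{jk}1\{X_k\le\Lambda\}.
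$$
Indeed, if $f_j$ is not the largest of the three values, the lowest pair consists of $j$ and the base index with the smaller $X$. If $f_j$ is the largest, then $X_i,X_k\le0$ and $h_*=h_{ik}\le h_{ij}+h_{jk}$.

The density of $X_k$ at $v$ is $\phi(\tau_k+v/\delta_{jk})/\delta_{jk}$. Since $\tau_k<\rho/2$, it is at most $\phi(\tau_k^+)/\rho$ for $v\ge0$, and at most $e^{|v|/2}\phi(\tau_k^+)/\rho$ for $v<0$. Hence
$$
\Pr\{-\xi<X_k\le\Lambda\}=\mathbb E\big[\min(1,e^{X_k})1\{X_k\le\Lambda\}\big]\le\frac{\Lambda+2}{\rho}\,\phi(\tau_k^+).
$$
The contribution of the triple to (16) is therefore at most
$$
e^{-\Lambda}u_{ik}+\frac{\Lambda+2}{\rho}\,p_j\big(h_{ij}\phi(\tau_i^+)+h_{jk}\phi(\tau_k^+)\big).\tag{19}
$$

For the SEP, take $\Lambda=\log\rho$ and use $\phi\le\phi(0)$. By (17) and (18),
$$
\varepsilon_{\rm s}^{\rm map}\le O(\rho^{-1})+\frac{2\phi(0)(\log\rho+2)}{\rho(1-\rho^{-1/8})}=\Big(\sqrt{\tfrac2\pi}+o(1)\Big)\frac{\log\rho}\rho.
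$$

For the BEP, take $\Lambda=4\log\rho$. Treating $\tau\le\sqrt{2\log m}$ and $\tau>\sqrt{2\log m}$ separately gives, for $m\ge2$,
$$
\phi(\tau^+)\le C\sqrt{\log m}\,Q(\tau)+1/m.
$$
Also, (17) gives $p_j/m\le2(h_{ij}u_{ij}+h_{jk}u_{jk})$. Substituting these in (19), and using (11) and (18), yields
$$
\varepsilon_{\rm b}^{\rm map}\le C\,\frac{\sqrt{\log m}\,\log\rho}{\rho}.\qquad\blacksquare
$$

## Appendix E: Proof of Theorem 4, Lower Bounds

Put $R=\log M$ and $a=\rho/\sqrt2$. In this appendix, $e_0,e_1,\dots$ are orthonormal vectors and $z_j$ is the noise component along $e_j$. By (1), it suffices to treat the SEP in (a) and (b).

Given the transmitted point, the ML union bound exceeds the ML SEP by at least the probability of two simultaneous pairwise errors. Suppose $\theta\ge\sqrt{2R}$ and $\theta=\Theta(\rho)$. Then $MQ(\theta)\le1/2$, so the probability that at least two of $M-1$ independent standard Gaussians exceed $\theta$ is at least
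$$
\binom{M-1}2Q(\theta)^2(1-Q(\theta))^{M-3}=e^{2R-\theta^2+o(\rho^2)}.\tag{20}
$$

*Part (b).* Take equally likely points $x_j=ae_j$, $1\le j\le M$. Then
$$
U_{\rm s}=(M-1)Q(\rho/2)=e^{R-a^2/4+o(\rho^2)}.
$$
When $x_1$ is sent, $x_j$ causes a pairwise error if $z_j>z_1+a$. Requiring $z_1\le\theta-a$ and using (20) gives, for $\theta<a$,
$$
\log\varepsilon_{\rm s}\ge R-\theta^2-(a-\theta)^2/2+a^2/4-o(\rho^2).
$$
The choice $\theta=\max(a/3,\sqrt{2R})$ gives the exponent in (b).

*Part (a).* Take $x_M=0$ and $x_j=De_0+ae_j$ for $j<M$, with $D=\rho^2$. Letting $p_M\to1$ shows that $\Gamma_{\rm s}^{\rm ml}$ is at least the relative error conditional on $x_M$.

The conditional union bound is $(M-1)Q(\sqrt{D^2+a^2}/2)$. If $z_0\ge(D^2+a^2-2a\theta)/(2D)$, every $j<M$ with $z_j>\theta$ causes a pairwise error. By (20),
$$
\log\Gamma_{\rm s}^{\rm ml}\ge R-\theta^2+a\theta/2-a^2/8-o(\rho^2).
$$
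The choice $\theta=\max(a/4,\sqrt{2R})$ gives the exponent in (a).

*Part (d).* Use the constellation of part (b) and Gallager's bounding method [10]. For $0<s\le1$,
$$
P_{\rm s}\le\mathbb E\min\{1,MQ(a+z_1)\}\le Q(a)+M^s\,\mathbb E\,e^{-s(a+z_1)^2/2}\le e^{-\rho^2/4}+\exp\Big\{sR-\frac{s\rho^2}{4(1+s)}\Big\}.
$$
At $s=1$, the function $sr-s/(4(1+s))$ equals $r-1/8$, which is the exponent of $U_{\rm s}$. Its derivative there is $r-1/16>0$. A fixed $s$ slightly below one thus gives $P_{\rm s}/U_{\rm s}\le e^{-c\rho^2}$.

By (1), also $P_{\rm b}/U_{\rm b}\to0$. Finally, $\Gamma^{\rm ml}$ and $\Gamma^{\rm map}$ are at least $\Gamma^{\rm eq}$.

*Part (c).* It suffices to specify three points. The other $M-3$ can be placed far away, with probabilities tending to zero. Adding them does not decrease (5), their contribution to $U$ vanishes, and normalizing the probabilities does not change $\varepsilon$.

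Take $x_1=-\rho$, $x_2=0$ and $x_3=\rho$ on the real line. Let $w=2\log\rho-2\log\log\rho$ and $0\le b\le2\sqrt{\log\rho}$. Choose the probabilities so that
$$
\log\frac{f_3(y)}{f_2(y)}=\rho(y-b),\qquad\log\frac{f_1(y)}{f_2(y)}=w-\rho(y-b).
$$
Direct integration gives
$$
u_{12}=p_2(1-Q(b)+o(1)),\qquad u_{23}=(1+o(1))p_2Q(b),
$$
$$
u_{13}=p_2\int\phi(y)\,e^{w/2-|\rho(y-b)-w/2|}\,dy=O\Big(\frac{p_2\phi(b)}{\log\rho}\Big).
$$

On the interval $(b,b+w/\rho)$, the value $f_2$ is the smallest of the three, and its integral there is $(1+o(1))p_2\phi(b)w/\rho$. On the first half of this interval, $f_1>f_3>f_2$.

For the SEP, take $b=0$. Then $U_{\rm s}=(1+o(1))p_2$, and (5) gives
$$
\varepsilon_{\rm s}^{\rm map}\ge(2\phi(0)-o(1))\frac{\log\rho}\rho.
$$

For the BEP, choose $b$ with $Q(b)=1/m$. This is admissible because $2\le m\le\rho^2$, and it gives $\phi(b)=\Theta(\sqrt{\log m}/m)$. Label $x_2$ by the all-zero word, $x_3$ by the all-one word, and $x_1$ by a word of weight one.

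Then $h_{12}=1/m$ and $h_{23}=1$, so $U_{\rm b}=O(p_2/m)$. The first half of the interval contributes $(1+o(1))p_2\phi(b)w/(2\rho)$ to (5). Hence
$$
\varepsilon_{\rm b}^{\rm map}\ge c\,\frac{\sqrt{\log m}\,\log\rho}{\rho}.\qquad\blacksquare
$$

## Appendix F: Proof of Corollary 5

For fixed $M$ and $\ell$, the exponents in (2) and (3) are $\rho^2/32-O(1)$ and $\rho^2/24-O(1)$. This gives the bounds on $\varepsilon$, and it remains to expand $U$.

Terms with $\delta_{ij}>d$ are exponentially small relative to $Q(\rho/2)$. This proves the ML formula.

For MAP detection and $\delta_{ij}=d$, put $L=\log(p_i/p_j)$. The expansion $Q(x)=x^{-1}\phi(x)(1-x^{-2}+O(x^{-4}))$ gives
$$
\frac{p_i\,Q(\rho/2+L/\rho)}{Q(\rho/2)}=\sqrt{p_ip_j}\Big(1-\frac{L^2}{2\rho^2}-\frac{2L}{\rho^2}+O(\rho^{-4})\Big).
$$
The terms linear in $L$ cancel between $(i,j)$ and $(j,i)$. $\blacksquare$

## References

[1] A. Alvarado, E. Agrell, and F. Brännström, "Asymptotic comparison of ML and MAP detectors for multidimensional constellations," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

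[2] P. F. Swaszek, "A lower bound on the error probability for signals in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 41, no. 3, pp. 837–841, 1995.

[3] G. E. Séguin, "A lower bound on the error probability for signals in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, pp. 3168–3175, 1998.

[4] H. Kuai, F. Alajaji, and G. Takahara, "Tight error bounds for nonuniform signaling over AWGN channels," *IEEE Trans. Inf. Theory*, vol. 46, no. 7, 2000.

[5] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. Inf. Theory*, vol. 19, no. 2, pp. 244–246, 1973.

[6] A. Cohen and N. Merhav, "Lower bounds on the error probability of block codes based on improvements on de Caen's inequality," *IEEE Trans. Inf. Theory*, vol. 50, no. 2, pp. 290–310, 2004.

[7] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," arXiv:cs/0407011, 2004.

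[8] M. V. Burnashev, "Code spectrum and reliability function: Gaussian channel," arXiv:0706.0682, 2007.

[9] N. Zlatanov, "Beyond minimum distance: The optimal leading coefficient in the high-SNR error-probability expansion for AWGN spherical codes," arXiv:2608.25805, 2026.

[10] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[11] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences, vol. 69. Springer, 1985, pp. 156–163.

[12] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013. Numbering as in arXiv:1006.3028.

[13] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.

[14] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, pp. 207–216, 1975.
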